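\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wf}{w^{\mathrm f}}
\allowdisplaybreaks

\begin{document}

\title{One Representative Node Suffices: Optimal Federated Learning under a Resource Budget without Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge nodes often hold very different data, and only a few of them may resemble the population as a whole. The standard convex analyses of federated learning nevertheless charge for the gradient divergence of every node and require every local loss to be convex. In this paper, we remove both requirements from the convergence bound of Wang et al. by changing only the aggregator. We assume that the global loss is convex and $\beta$-smooth, and that one node has gradient divergence at most $\delta_{\min}$ on a bounded ball. The aggregator interrupts the local updates at a random step, measures that node's gradient error there, and subtracts it in a momentum update. With $K$ aggregations, $T$ local updates of step size $\eta$, and initial distance $B$, the expected optimality gap is at most $8\min\{\beta B^2/K^2,\ B^2/(\eta TK)+\delta_{\min}B/\sqrt K\}$. This is smaller than the original bound by a factor of order at least $K^{2/3}$, and weighted averaging cannot attain it with any aggregation schedule. We prove a matching lower bound for all randomized aggregators. For this class of problems, the best achievable loss under a resource budget is thereby determined up to an absolute constant.
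\end{abstract}

\section{Introduction}

Data produced by sensors, phones, and gateways is often too large or too sensitive to be collected in one place. In federated learning \cite{mcmahan}, each edge node therefore performs \emph{local updates} on its own data, and the results are combined from time to time in a \emph{global aggregation}. Both operations are costly, so a system designer needs to know what accuracy a given budget can buy.

Wang et al. \cite{wang} approached this question through a convergence bound. They assume that each local loss is convex, $\rho$-Lipschitz, and $\beta$-smooth, and that the gradient at node $i$ is everywhere within $\delta_i$ of the global gradient. Their bound depends on the mean divergence $\delta=\sum_ip_i\delta_i$, where $p_i$ is the share of the data held by node $i$. Later bounds decay faster, but they use a mean square or a maximum in place of this mean.

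All these measures can be large even when the network contains a node whose data represents the population well, such as a gateway that serves many users. We ask whether one such node is enough to make local updates useful when nothing is known about the others. The nodes keep running plain gradient descent and sending the types of messages used in \cite{wang}. Only the aggregator may be redesigned.

Let $K$ be the number of aggregations, $T$ the number of local updates per node, $\eta\le1/\beta$ the step size, and $B$ a bound on the initial distance to a minimizer. Our results are expressed through
\begin{equation}
\cE(K,T,x)\triangleq\min\left\{\frac{\beta B^2}{K^2},\ \frac{B^2}{\eta TK}+\frac{xB}{\sqrt K}\right\}.
\label{eq:E}
\end{equation}
The paper makes three contributions.
\begin{enumerate}
\item We give a randomized aggregator with expected optimality gap at most $8\cE(K,T,\delta_{\min})$, where $\delta_{\min}\triangleq\min_i\delta_i\le\delta$. The local losses need not be convex, Lipschitz, or $\beta$-smooth, and the divergence is only measured on a ball.
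\item We show that no aggregator improves on this bound by more than a constant factor. If local losses may be non-convex, its dependence on the divergence is also optimal among all first-order procedures at the nodes.
\item We derive a closed-form aggregation period that is optimal up to a constant under any number of resource constraints, and a variant that needs no knowledge of the divergences.
\end{enumerate}

\section{Related Work}

The main theorem of \cite[Theorem~2]{wang} concerns weighted averaging with a fixed period $\tau=T/K$. It bounds the gap of the best aggregated model by
\begin{equation}
U\triangleq\frac{1}{2\eta\varphi T}+\sqrt{\frac{1}{4\eta^2\varphi^2T^2}+\frac{\rho h(\tau)}{\eta\varphi\tau}}+\rho h(\tau).
\label{eq:old}
\end{equation}
Here $h(\tau)=\frac{\delta}{\beta}((1+\eta\beta)^\tau-1)-\eta\delta\tau$, and $\varphi$ depends on the iterates and is at most the inverse squared initial distance.

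Sharper analyses of averaging have since been given for convex and smooth local losses. We quote them for exact gradients. If $\zeta^2$ bounds the mean squared divergence, the gap is $O(\beta B^2/T+(\beta\zeta^2B^4)^{1/3}/K^{2/3})$ \cite{woodworth,luo}. The closest result to ours is the recent bound $O(\beta B^2/T+\zeta B/\sqrt K)$ of Patel et al. \cite{patel26}. Lower bounds for averaging appear in \cite{glasgow,patel24,patel26}. The per-node bounds of \cite{wang} give $\zeta^2=\sum_ip_i\delta_i^2$. Thus $\delta_{\min}\le\delta\le\zeta$, and both ratios can be arbitrarily large.\footnote{If different nodes deviate at different points, a pointwise mean-square bound can be smaller than $\delta_{\min}$. Our comparisons refer to the per-node bounds of \cite{wang}.}

Acceleration is a second line of work. Nesterov's method on the global gradient gives $O(\beta B^2/K^2)$ \cite{nesterov}, which is optimal when divergence is controlled only at the minimizer \cite{patel24}. For identical local losses, $O(\beta B^2/(TK))$ is obtained with momentum at the nodes in \cite{yuan} and with momentum at the aggregator in \cite{khaled}. The latter work leaves heterogeneous data open. We use its momentum weights and the standard analysis of acceleration with unbiased noise \cite{lan}. For convex Lipschitz local losses, a primal-dual method has communication term $O(\rho B/K)$ \cite{scaman}, but it replaces the procedure at the nodes.

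Using a local or auxiliary loss as a proxy for the global loss is studied in \cite{dane,kovalev,chayti}. These methods modify the local objective, and their gains rest on similarity of Hessians. The idea of estimating a path average by the gradient at a random point of the path is known from sampling \cite{shen} and non-smooth optimization \cite{cutkosky}.

Our lower bounds start from the maximum function of \cite{nemirovski}, smoothed in the spirit of \cite{guzman}. We also use random hidden directions \cite{ws16}, a term that makes distant queries uninformative \cite{bubeck}, and alternation between two groups of nodes \cite{arjevani}.

Unlike the above analyses of local gradient steps, ours depends on a single node's divergence and on convexity of the global loss alone. The new ingredient in the upper bound is a correction of an entire biased trajectory from one global gradient. The main new ingredient in the lower bound is a non-convex splitting of the maximum function that enforces alternation while keeping all divergences small.

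Section~\ref{sec:prelim} describes the protocol and Section~\ref{sec:problem} the budget problem. Section~\ref{sec:analysis} contains the bounds, Section~\ref{sec:control} the resulting control rules, and Section~\ref{sec:conclusion} concluding remarks.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Loss Function}

There are $N$ nodes. Node $i$ has a continuously differentiable loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $p_i>0$, with $\sum_ip_i=1$. The global loss is $F\triangleq\sum_ip_iF_i$. Vector norms are Euclidean.

\subsection{The Learning Problem}

Starting from $w(0)$, the system must output a model $\wf$ with a small optimality gap $F(\wf)-F(w^*)$, where $w^*$ minimizes $F$.

\subsection{Distributed Gradient Descent}

Training proceeds in \emph{rounds}, each ending with one aggregation. In round $k$, the aggregator sends a point $w$ and an integer period $\tau_k\ge1$. Node $i$ sets $u_0=w$ and computes
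\begin{equation}
u_{t+1}=u_t-\eta\nabla F_i(u_t),\qquad 0\le t<\tau_k.
\label{eq:local}
\end{equation}
It returns $u_{\tau_k}$, $F_i(w)$, and $\nabla F_i(w)$. This follows \cite[Algorithm~3]{wang}, where the last two items are sent from the second round on and the gradient is used only to estimate $\delta$. We have them sent in the first round too.

An \emph{aggregator} is any rule, possibly randomized, for choosing the points, the periods, and $\wf$ from earlier replies. It has \emph{budget} $(K,T)$, where $T\ge K\ge1$, if it always uses at most $K$ rounds and $\sum_k\tau_k\le T$. \emph{Weighted averaging} starts each round from the $p_i$-weighted mean of the models last returned.

\subsection{Aggregation with a Random Correction}

Algorithm~\ref{alg:main} follows the trajectory of a \emph{reference node} $r$. In each of $J$ stages, this node takes $\tau$ steps. The aggregator splits these steps into two rounds at a random position $\theta$. The second round starts from the reference node's own model, so the split does not alter its trajectory. It does reveal the global gradient at a random point of that trajectory.

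\begin{algorithm}[t]
\caption{Procedure at the aggregator}
\label{alg:main}
\KwIn{Reference node $r$, period $\tau$, stages $J$, radius $B$}
$y_0\leftarrow w(0)$, $z_0\leftarrow w(0)$, $s\leftarrow\eta\tau$\;
\For{$j=1,\dots,J$}{
$x_j\leftarrow\frac{j-1}{j+1}y_{j-1}+\frac{2}{j+1}z_{j-1}$ and $u\leftarrow x_j$\;
Draw $\theta$ uniformly from $\{0,\dots,\tau-1\}$, except that $\theta=0$ when $j=J$\;
If $\theta>0$, run a round from $x_j$ with period $\theta$, and let $u$ be the model returned by node $r$\;
Run a round from $u$ with period $\tau-\theta$, and let $y_j$ be the model returned by node $r$\;
$\hat g_j\leftarrow (x_j-y_j)/s+\nabla F(u)-\nabla F_r(u)$\;
$z_j\leftarrow$ projection of $z_{j-1}-\frac{sj}{2}\hat g_j$ onto $\{z:\|z-w(0)\|\le B\}$\;
}
Output $\wf\leftarrow y_J$\;
\end{algorithm}

The algorithm uses at most $2J-1$ rounds and $J\tau$ local updates. From the other nodes it needs only one gradient per stage.

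\section{Problem Formulation}
\label{sec:problem}

We adopt the resource model of \cite{wang}. For each resource type $m$, a local update costs $c_m\ge0$, an aggregation costs $b_m\ge0$, and $R_m$ units are available. One extra update and aggregation are reserved for a final loss evaluation, which leaves $R'_m\triangleq R_m-b_m-c_m$.

Instead of optimizing the period of one fixed method, we optimize over all aggregators:
\begin{align}
\inf_{\text{aggregators}}\ \sup_{\text{instances}}\ &\E F(\wf)-F(w^*)\label{eq:problem}\\
\text{s.t. }\ &c_mT+b_mK\le R'_m\quad\text{for all }m.\nonumber
\end{align}
The constraint applies to the numbers of updates and rounds in every run. The supremum is over all $N$, $d$, and losses that satisfy Assumption~\ref{as:main} below and have a designated node with divergence at most $\delta_{\min}$.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Definitions}

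The following assumption is in force throughout.

\begin{assumption}
\label{as:main}
The global loss $F$ is convex and $\beta$-smooth, and it has a minimizer $w^*$ with $\|w(0)-w^*\|\le B$. The step size satisfies $0<\eta\le1/\beta$.
\end{assumption}

\begin{definition}[Gradient divergence]
Let $\mathcal W\triangleq\{w:\|w-w(0)\|\le4B\}$. We write $\delta_i$ for an upper bound on $\|\nabla F_i(w)-\nabla F(w)\|$ over $w\in\mathcal W$.
\end{definition}

The hypotheses of \cite{wang} imply ours with the same $\delta_i$. Ours also cover least-squares regression, where the losses are not globally Lipschitz and the divergence is generally unbounded on $\mathbb R^d$.

For example, suppose that features and labels have norm at most one, $w(0)=0$, and node $r$ holds a uniform sample of $D_r$ points of the pooled data. Its feature second-moment matrix and its feature-label moment vector each have expected error at most $1/\sqrt{D_r}$. Hence the least valid $\delta_r$ has expectation at most $(4B+1)/\sqrt{D_r}$, however the remaining data is divided.

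\subsection{Main Results}

The first lemma shows that $\tau$ perturbed gradient steps behave like one long step along the average of the \emph{true} gradients on the path. Its unperturbed case corresponds to the regret argument in \cite{khaled}.

\begin{lemma}
\label{lem:stage}
Let $u_{t+1}=u_t-\eta(g_t+e_t)$ for $0\le t<\tau$, where $g_t=\nabla F(u_t)$ and $\|e_t\|\le\delta_r$. Put $s=\eta\tau$ and $\bar g=\frac1\tau\sum_tg_t$. For every $w$,
\begin{equation}
F(u_\tau)\le F(w)+\langle\bar g,u_0-w\rangle-\frac s2\|\bar g\|^2+\frac s2\delta_r^2.
\label{eq:stage}
\end{equation}
\end{lemma}
\begin{proof}
We combine convexity at each $u_t$ with the descent achieved after step $t$. On summing, the terms $\|g_t\|^2$ cancel. The calculation is in Appendix~\ref{app:stage}.
\end{proof}

The aggregator cannot observe $\bar g$. The random correction supplies an unbiased estimate of it, which leads to the following bound.

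\begin{theorem}
\label{thm:period}
If $\eta\tau J\delta_r\le B$, then Algorithm~\ref{alg:main} satisfies
\begin{equation}
\E F(\wf)-F(w^*)\le\frac{2B^2}{\eta\tau J^2}+\eta\tau J\delta_r^2.
\label{eq:period}
\end{equation}
\end{theorem}
\begin{proof}
We first check that the reference node stays in $\mathcal W$. Convexity and smoothness give $\langle\nabla F(u),u-w^*\rangle\ge\|\nabla F(u)\|^2/\beta$ \cite[Theorem~2.1.5]{nesterov}, and therefore
\[
\|u-\eta\nabla F(u)-w^*\|\le\|u-w^*\|.
\]
So a step of node $r$ from a point of $\mathcal W$ increases the distance to $w^*$ by at most $\eta\delta_r$. Since $\|z_{j-1}-w^*\|\le2B$, we also have $\|x_j-w^*\|\le\max\{2B,\|y_{j-1}-w^*\|\}$. By induction, the distance after $t\le J\tau$ steps in total is at most $2B+t\eta\delta_r\le3B$. All these points lie in $\mathcal W$.

The value of $\theta$ in the last stage does not affect $y_J$, so we may treat it as uniform as well. Condition on the stages before $j$. This fixes the trajectory $u_0=x_j,\dots,u_\tau=y_j$. Lemma~\ref{lem:stage} applies with $e_t=\nabla F_r(u_t)-\nabla F(u_t)$, and
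\[
\hat g_j=\bar g+\frac1\tau\sum_te_t-e_\theta .
\]
Thus, conditionally, $\E\hat g_j=\bar g$ and $\E\|\hat g_j\|^2\le\|\bar g\|^2+\delta_r^2$.

Let $a_j=sj/2$, $A_j=sj(j+1)/4$, and $\Delta_j=F(y_j)-F(w^*)$. Then $A_j=A_{j-1}+a_j$, $a_j^2\le sA_j$, and $A_jx_j=A_{j-1}y_{j-1}+a_jz_{j-1}$. Add (\ref{eq:stage}) at $w=y_{j-1}$ with weight $A_{j-1}$ to (\ref{eq:stage}) at $w=w^*$ with weight $a_j$. This gives
\begin{align*}
A_j\Delta_j\le{}&A_{j-1}\Delta_{j-1}+a_j\langle\bar g,z_{j-1}-w^*\rangle\\
&+\frac{sA_j}{2}\left(\delta_r^2-\|\bar g\|^2\right).
\end{align*}
The projection does not increase the distance to $w^*$, so
\begin{align*}
\tfrac12\E\|z_j-w^*\|^2\le{}&\tfrac12\|z_{j-1}-w^*\|^2-a_j\langle\bar g,z_{j-1}-w^*\rangle\\
&+\frac{sA_j}{2}\left(\delta_r^2+\|\bar g\|^2\right).
\end{align*}
Adding the two inequalities shows that $A_j\Delta_j+\frac12\|z_j-w^*\|^2$ grows by at most $sA_j\delta_r^2$ in expectation during stage $j$. Its initial value is at most $B^2/2$. Hence $A_J\E\Delta_J\le B^2/2+sJA_J\delta_r^2$, and (\ref{eq:period}) follows from $A_J\ge sJ^2/4$.
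\end{proof}

Choosing the period gives the main result.

\begin{theorem}
\label{thm:main}
For every budget $(K,T)$ and every node $r$, there is an aggregator with that budget, depending only on $\eta,\beta,B,\delta_r$ and the weights, such that
\begin{equation}
\E F(\wf)-F(w^*)\le8\,\cE(K,T,\delta_r).
\label{eq:main}
\end{equation}
In particular, the bound $8\cE(K,T,\delta_{\min})\le8\cE(K,T,\delta)$ is achievable.
\end{theorem}
\begin{proof}
Suppose that the minimum in (\ref{eq:E}) is $\beta B^2/K^2$. A round of period one reveals a global gradient. The aggregator can therefore simulate Algorithm~\ref{alg:main} for a reference node with loss $F$, step size $1/\beta$, $\tau=1$, and $J=K$, at one round per stage. This is a form of Nesterov's method, and (\ref{eq:period}) gives $2\beta B^2/K^2$.

Otherwise $\delta_r<\beta B/K^{3/2}$. Set
\begin{equation}
J=\left\lceil\frac K2\right\rceil,\qquad
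\bar\tau=\min\left\{\frac TJ,\ \frac{B}{\eta\delta_rJ^{3/2}}\right\},
\label{eq:tau}
\end{equation}
where division by zero gives $+\infty$. Then $\bar\tau\ge1$. Take any integer $\tau\in[\bar\tau/2,\bar\tau]$, such as $\lfloor\bar\tau\rfloor$. The budget is respected and $\eta\tau J\delta_r\le B/\sqrt J$. By (\ref{eq:period}), the expected gap is at most
\[
\frac{4B^2}{\eta TJ}+\frac{5\delta_rB}{\sqrt J}\le\frac{8B^2}{\eta TK}+\frac{8\delta_rB}{\sqrt K}.\qedhere
\]
\end{proof}

To compare with earlier bounds, we use $\min\{a,b\}\le a^{1/3}b^{2/3}$ to get
\begin{equation}
\cE(K,T,\delta)\le\frac{B^2}{\eta TK}+\frac{(\beta\delta^2B^4)^{1/3}}{K}.
\label{eq:compare}
\end{equation}
For $\eta=1/\beta$, the two terms improve on those of \cite{woodworth,luo} by factors of at least $K$ and $K^{1/3}$. Relative to the bound quoted from \cite{patel26}, Theorem~\ref{thm:main} divides the first term by $K$ and replaces $\zeta$ by $\delta_{\min}$.

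Now consider (\ref{eq:old}) under its own hypotheses, with $B=\|w(0)-w^*\|$ and the least valid global divergences. Then $\varphi\le B^{-2}$ and $\delta\le2\rho$. For $\tau\ge2$, the binomial theorem gives $h(\tau)\ge\beta\delta\eta^2\tau^2/4$, so
\[
U\ge\max\left\{\frac{B^2}{\eta T},\ \delta B\sqrt{\frac{\beta\eta\tau}{8}}\right\}\ge\frac12\left(\frac{\beta\delta^2B^4}{K}\right)^{1/3}.
\]
For $\tau=1$, we have $U\ge\beta B^2/K$. Together with (\ref{eq:E}) and (\ref{eq:compare}), this shows that
\[
8\,\cE(K,T,\delta_{\min})\le24\,K^{-2/3}\,U
\]
for every step size and period covered by (\ref{eq:old}).

The next proposition shows that a better analysis of weighted averaging could not have produced Theorem~\ref{thm:main}, even with $\delta$ in place of $\delta_{\min}$.

\begin{proposition}
\label{prop:avg}
For all $\beta,B,\delta>0$ and $K\ge1$, there are two convex, $\beta B$-Lipschitz, $\beta$-smooth losses on $\mathbb R$ with mean divergence at most $\delta$ and initial distance $B$ that have the following property. For any periods, each of the first $K$ models produced by weighted averaging has gap at least $\frac1{16}\min\{\delta B,\beta B^2/K\}$.
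\end{proposition}
\begin{proof}
Let $p_1=p=\min\{\delta/(2\beta B),1/(2K)\}$ and $F_2=0$. Let $F_1(w)=\beta w^2/2$ on $[-B,B]$, extended by its tangent lines. The mean divergence is $2p(1-p)\beta B\le\delta$. Start from $w(0)=B$. In a round starting at $w\in[0,B]$, node 1 ends in $[0,w]$ and node 2 stays at $w$. Each of the first $K$ averages thus lies between $(1-p)^KB\ge B/2$ and $B$. Its gap is at least $p\beta B^2/8$.
\end{proof}

For large $T$, this gap exceeds (\ref{eq:main}) by a factor of order at least $\sqrt K$.

We next show that (\ref{eq:main}) is optimal. For this purpose we give the aggregator more power: it may send different points to different nodes, and it sees the value and gradient of $F_i$ at all $\tau_k+1$ points of node $i$'s trajectory.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\beta,B>0$, $\delta_0\ge0$, $0<\eta\le1/\beta$, and $T\ge K\ge1$, and let $d$ be sufficiently large. For every aggregator with budget $(K,T)$, each class below contains an instance with four equally weighted nodes that satisfies Assumption~\ref{as:main} and has
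\[
\E F(\wf)-F(w^*)\ge\cE(K,T,\delta_0)/C.
\]
\begin{enumerate}
\item All $F_i$ are convex, Lipschitz, and $\beta$-smooth, and nodes 1 and 2 have divergence at most $\delta_0$ on $\mathbb R^d$.
\item All $F_i$ are Lipschitz and $\beta$-smooth, and every node has divergence at most $\delta_0$ on $\mathbb R^d$.
\end{enumerate}
In class 2, the lower bound $\min\{\beta B^2/K^2,\delta_0B/\sqrt K\}/C$ holds even if the nodes replace (\ref{eq:local}) by any rule for choosing their evaluation points.
\end{theorem}
\begin{proof}
We construct losses whose minimization requires finding $n$ hidden directions. For identical nodes, round $k$ reveals at most $\lceil\sqrt{\eta\beta\tau_k}\rceil$ directions. For two heterogeneous constructions, a round reveals at most one, whatever its length. The full argument is in Appendix~\ref{app:lower}.
\end{proof}

Thus local convexity does not improve the rate in terms of $\delta_{\min}$. Without local convexity, it does not help that all nodes are representative.

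\section{Control Algorithm}
\label{sec:control}

\subsection{Approximate Solution to (\ref{eq:problem})}

Define
\[
K_0\triangleq\left\lfloor\min_m\frac{R'_m}{b_m+c_m}\right\rfloor,\qquad
T_0\triangleq\left\lfloor\min_m\frac{R'_m}{c_m}\right\rfloor .
\]

\begin{proposition}
If $K_0\ge2$ and $T_0<\infty$, the value of (\ref{eq:problem}) lies between $\cE(K_0,T_0,\delta_{\min})/C$ and $72\,\cE(K_0,T_0,\delta_{\min})$.
\end{proposition}
\begin{proof}
Every round contains a local update, so a feasible aggregator has budget $(K_0,T_0)$. Theorem~\ref{thm:lower} gives the lower bound. Conversely, $K=\lfloor K_0/2\rfloor\ge K_0/3$ rounds and $T=\lfloor T_0/2\rfloor\ge T_0/3$ updates each consume at most half of every $R'_m$. Since $\cE(K,T,x)\le9\cE(K_0,T_0,x)$, Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

The period is given by (\ref{eq:tau}) without any search. Local updates improve the order of the worst-case gap exactly when $\eta\beta T_0\gg K_0$ and $\delta_{\min}\ll\beta B/K_0^{3/2}$.

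\subsection{Unknown Gradient Divergences}

The aggregator may know neither the $\delta_i$ nor which node is representative. It can then proceed as follows, with $J=\lceil K/2\rceil$.
\begin{enumerate}
\item Draw one reference node $r$ with probabilities $p_i$.
\item Run Algorithm~\ref{alg:main} for each $\tau\in\{1,2,4,\dots\}$ with $\tau\le T/J$. Also run the $K$-round method from the first case in the proof of Theorem~\ref{thm:main}.
\item Evaluate $F$ at each output with a round of period one, and return the best output.
\end{enumerate}

\begin{proposition}
Let $P=\lfloor\log_2(T/J)\rfloor+2$. This procedure uses at most $P(K+1)$ rounds and $2T+K+P$ local updates. Its expected gap is at most $8\cE(K,T,\delta)$.
\end{proposition}
\begin{proof}
There are $P$ runs, and the powers of two sum to at most $2T/J$. This gives the costs. If $\bar\tau\ge1$, one of the periods tried lies in $[\bar\tau/2,\bar\tau]$. Hence, for each $r$, one of the runs satisfies (\ref{eq:main}). Since $\cE$ is concave in its last argument, $\sum_ip_i\cE(K,T,\delta_i)\le\cE(K,T,\delta)$.
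\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that one representative node is enough for local updates to pay off when only the global loss is convex. The aggregator needs one global gradient at a random point of each local trajectory. The resulting bound improves (\ref{eq:old}) by a polynomial factor under weaker hypotheses, and it is optimal in terms of $\delta_{\min}$. It holds in expectation, for exact local gradients, and for a modified aggregator, and Proposition~\ref{prop:avg} shows that some modification is necessary. Our lower bound on the divergence term does not cover the narrower class in which all local losses are convex and all divergences are small at once. That class and mini-batch gradients are not treated further here.

\appendix

\subsection{Proof of Lemma~\ref{lem:stage}}
\label{app:stage}

Smoothness and $\eta\beta\le1$ give
\begin{align*}
F(u_{t+1})&\le F(u_t)-\eta\langle g_t,g_t+e_t\rangle+\frac\eta2\|g_t+e_t\|^2\\
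&=F(u_t)+\frac\eta2\left(\|e_t\|^2-\|g_t\|^2\right).
\end{align*}
Convexity gives
\[
F(u_t)\le F(w)+\langle g_t,u_0-w\rangle-\eta\sum_{l<t}\langle g_t,g_l+e_l\rangle .
\]
For each $t$, apply the first inequality to steps $t,\dots,\tau-1$ and then use the second. Summing over $t=0,\dots,\tau-1$ yields
\begin{align*}
\tau\big(F(u_\tau)-F(w)\big)\le{}&\tau\langle\bar g,u_0-w\rangle-\eta\sum_t\sum_{l<t}\langle g_t,g_l+e_l\rangle\\
&+\frac\eta2\sum_t(t+1)\left(\|e_t\|^2-\|g_t\|^2\right).
\end{align*}
The two parts of the double sum satisfy
\begin{align*}
-\sum_t\sum_{l<t}\langle g_t,g_l\rangle&=-\frac{\tau^2}{2}\|\bar g\|^2+\frac12\sum_t\|g_t\|^2,\\
-\sum_t\sum_{l<t}\langle g_t,e_l\rangle&\le\frac12\sum_t\left(t\|g_t\|^2+(\tau-1-t)\|e_t\|^2\right).
\end{align*}
After substitution, each $\|g_t\|^2$ has coefficient zero and each $\|e_t\|^2$ has coefficient $\eta\tau/2$. Dividing by $\tau$ proves (\ref{eq:stage}).\hfill$\square$

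\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We take $w(0)=0$. The three constructions below all have global loss $LH$, where $L\ge0$ is a scale factor and $H$ is defined next.

\subsubsection{The Hard Functions}

Fix an integer $n\ge1$ and put $\gamma=B/(30n^{3/2})$. For a finite list $\ell$ of real numbers, define
\[
S(\ell)\triangleq\max_{\lambda\ge0,\ \sum_j\lambda_j=1}\left\{\langle\lambda,\ell\rangle-\frac\gamma2\|\lambda\|^2\right\}.
\]
This function is convex and nondecreasing in each argument, and $\max\ell-\gamma/2\le S(\ell)\le\max\ell$. Its gradient is the maximizer $\lambda$, which is the projection of $\ell/\gamma$ onto the simplex. The gradient is therefore $1/\gamma$-Lipschitz.

The projection has the form $\lambda_j=(\ell_j-\nu)_+/\gamma$, and $\lambda_j\le1$ forces $\nu\ge\max\ell-\gamma$. This gives the \emph{deletion rule}: an argument that is at least $\gamma$ below another has weight zero, and deleting it changes neither $S$ nor the other weights.

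For orthonormal vectors $v_1,\dots,v_n$, write $\xi_j=\langle v_j,w\rangle$ and
\begin{gather*}
\ell_0=\sqrt{4\|w\|^2+B^2}-2B,\qquad \ell_j=\xi_j-6j\gamma\quad(j\ge1),\\
H(w)\triangleq S(\ell_0,\dots,\ell_n).
\end{gather*}
Fix a $C^\infty$ function $\psi$ with $\psi(x)=x$ on $[-1,1]$, $\psi=0$ outside $(-2,2)$, and $|\psi|\le2$. Define $G\triangleq\sum_{j=1}^n(-1)^jG_j$, where
\begin{align*}
G_j(w)\triangleq{}&S\big(\ell_0,\dots,\ell_{j-1},\gamma\psi(\xi_j/\gamma)-6j\gamma\big)\\
&-S\big(\ell_0,\dots,\ell_{j-1},-6j\gamma\big).
\end{align*}
Call $w$ \emph{far} if $\|w\|>3B$. Call it \emph{$j$-hidden} if it is far or if $|\xi_l|<\gamma$ for all $l\ge j$.

\begin{lemma}
\label{lem:functions}
The function $H$ is convex, $2$-Lipschitz, and $6/\gamma$-smooth, and it has a minimizer of norm at most $B$. Every $n$-hidden point satisfies $H(w)-\min H\ge B/(4\sqrt n)$. The function $G$ is $C_0$-Lipschitz and $C_0/\gamma$-smooth for an absolute constant $C_0$.
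\end{lemma}
\begin{proof}
All $\ell_j$ are convex, so $H$ is convex. We have $\|\nabla\ell_0\|\le2$, and $\nabla\ell_0$ is $4/B$-Lipschitz. The Jacobian of $w\mapsto\ell$ has norm at most $\sqrt5$. Thus $\nabla H=\lambda_0\nabla\ell_0+\sum_{j\ge1}\lambda_jv_j$ has norm at most $2$ and Lipschitz constant at most $5/\gamma+4/B\le6/\gamma$.

At $w=-\frac{B}{2\sqrt n}\sum_jv_j$, all arguments are at most $-B/(2\sqrt n)$, and so is $H$. Since $H$ is coercive, it has a minimizer. There $\ell_0\le\min H+\gamma/2<0$, which implies $\|w\|\le B$. At a far point, $H>0$. If $|\xi_n|<\gamma$, then $H\ge-(6n+3/2)\gamma\ge-B/(4\sqrt n)$. This proves the gap.

Each $G_j$ is a difference of two compositions of $S$ with maps whose Jacobians have norm $O(1)$ and Lipschitz constant $O(1/\gamma)$, uniformly in $j$ and $n$. So each $G_j$ satisfies the stated bounds. By the support of $\psi$ and the deletion rule, $G_j$ vanishes outside the closed set
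\[
V_j=\Big\{w:\ |\xi_j|\le2\gamma,\ \max_{0\le l<j}\ell_l\le(3-6j)\gamma\Big\}.
\]
For $j<j'$, we have $\ell_j\ge-(2+6j)\gamma$ on $V_j$ and $\ell_j\le-(3+6j)\gamma$ on $V_{j'}$. These sets are therefore disjoint, and every point has a neighborhood on which at most one $G_j$ is nonzero. The bounds hold locally for $G$, and hence globally.
\end{proof}

\subsubsection{What the Aggregator Can Learn}

Let $\mathcal I_m$ be the instance obtained by replacing $v_{m+1},\dots,v_n$ with zero in the formulas for the local losses. An evaluation of a function at a point is \emph{$m$-silent} if, for every $m'\ge m$, replacing $v_{m'+1},\dots,v_n$ with zero leaves its value and gradient unchanged. An $m$-silent evaluation is also $(m+1)$-silent.

\begin{lemma}
\label{lem:silent}
Evaluations of $H$ and $H\pm G$ are $0$-silent at far points and $j$-silent at $j$-hidden points. At a $j$-hidden point, the evaluation of $H+G$ is $(j-1)$-silent if $j$ is odd, and that of $H-G$ is $(j-1)$-silent if $j$ is even.
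\end{lemma}
\begin{proof}
Near a far point, $\ell_0>\|w\|+B$. Hence $H=\ell_0-\gamma/2$ and $G=0$ there, whichever directions are replaced with zero.

Otherwise, view the functions as functions of $(\ell_0,\xi_1,\dots,\xi_n)$ on the open set where $|\xi_l|<\gamma$ for all $l\ge j$. Setting any of these coordinates to zero keeps a point in the set. On it, $\ell_j>-(1+6j)\gamma$, while $\ell_l<-(5+6j)\gamma$ for $l>j$. By the deletion rule, $H=S(\ell_0,\dots,\ell_j)$ and $G_l=0$ for $l>j$. So neither $H$ nor $G$ depends on $\xi_{j+1},\dots,\xi_n$.

On the same set $\gamma\psi(\xi_j/\gamma)=\xi_j$, so
\[
H-G_j=S(\ell_0,\dots,\ell_{j-1},-6j\gamma).
\]
This does not depend on $\xi_j$, and neither does $G_l$ for $l<j$. The term $G_j$ has coefficient $-1$ in $H+G$ for odd $j$ and in $H-G$ for even $j$, which proves the last claim.
\end{proof}

The \emph{points} of a run are its evaluation points and its output. There are at most $Q=4(T+K)+1$ of them. The \emph{predecessors} of an evaluation point are all evaluations in earlier rounds and the same node's earlier evaluations in the current round. All evaluations are predecessors of the output.

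\begin{lemma}
\label{lem:hide}
Let $(v_1,\dots,v_n)$ be a uniformly random orthonormal frame, and let $d\ge n+18n^2QB^2/\gamma^2$. With probability at least $1/2$, the following holds for all $0\le m<n$: every point whose predecessors are all $m$-silent is $(m+1)$-hidden.
\end{lemma}
\begin{proof}
Run the method on each of $\mathcal I_0,\dots,\mathcal I_{n-1}$ with the same random seed as in the true run. The points of the run on $\mathcal I_m$ depend only on the seed and $v_1,\dots,v_m$. Given these, each $v_l$ with $l>m$ is uniform on a unit sphere in a space of dimension $d-m$. For a point $w$ of that run that is not far, Markov's inequality gives
\[
\Pr\big(|\langle v_l,w\rangle|\ge\gamma\big)\le\frac{9B^2}{\gamma^2(d-n)}.
\]
A union bound over $m$, $l$, and the points shows that, with probability at least $1/2$, all points of the run on $\mathcal I_m$ are $(m+1)$-hidden for every $m$.

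Now take a point of the true run whose predecessors are $m$-silent. By induction over those predecessors, the run on $\mathcal I_m$ makes the same evaluations and receives the same answers. It therefore produces the same point.
\end{proof}

We work on the event of Lemma~\ref{lem:hide} and show, in each construction, that all evaluations are $(n-1)$-silent. The output is then $n$-hidden and has gap at least $LB/(4\sqrt n)$ by Lemma~\ref{lem:functions}. Averaging over the frame gives a fixed frame for which
\begin{equation}
\E F(\wf)-F(w^*)\ge\frac{LB}{8\sqrt n}.
\label{eq:gap}
\end{equation}

\subsubsection{Identical Nodes}

Let $n=\lfloor K+\sqrt{\eta\beta KT}\rfloor+1$, $L=\beta\gamma/6$, and $F_i=LH$ for all $i$. This instance belongs to both classes. Put $q_k=\lceil\sqrt{\eta\beta\tau_k}\rceil$. The Cauchy--Schwarz inequality gives $\sum_kq_k\le n-1$.

Suppose that all evaluations before round $k$ are $m$-silent, where $m=\sum_{k'<k}q_{k'}$, and write $q=q_k$. We show that those in round $k$ are $(m+q)$-silent.

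Consider one node. Its evaluations are $0$-silent until it first reaches a point that is not far. By Lemma~\ref{lem:hide}, that point has $|\xi_l|<\gamma$ for all $l>m$. Each later step has the form
\[
\xi_l\leftarrow(1-\kappa)\xi_l-\eta L\lambda_l,\qquad
\kappa=\frac{4\eta L\lambda_0}{\sqrt{4\|w\|^2+B^2}}\in[0,1].
\]
Let $\Lambda_l$ be the sum of $\lambda_l$ over these steps, so that $\sum_l\Lambda_l\le\tau_k$. For the rest of the round,
\[
-\gamma-\eta L\Lambda_l\le\xi_l\le\gamma\qquad(l>m).
\]

At each of these points, some $l\in\{m+1,\dots,m+q\}$ has $\ell_l\ge(2-6(m+q+1))\gamma$. Otherwise $\eta L\Lambda_l>(6(m+q+1-l)-3)\gamma$ for all such $l$. Summing would give $\eta L\tau_k>3q^2\gamma\ge3\eta\beta\tau_k\gamma$, contrary to the choice of $L$.

Every argument with index above $m+q$ is at most $(1-6(m+q+1))\gamma$, whether or not its direction is replaced with zero. By the deletion rule, the evaluation is $(m+q)$-silent. This completes the induction.

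Since $n\le3\max\{K,\sqrt{\eta\beta KT}\}$, the right side of (\ref{eq:gap}) is
\begin{equation}
\frac{\beta B^2}{1440n^2}=\Omega\left(\min\left\{\frac{\beta B^2}{K^2},\frac{B^2}{\eta TK}\right\}\right).
\label{eq:low1}
\end{equation}
This proves the theorem for $\delta_0=0$, so we assume $\delta_0>0$ below.

\subsubsection{Heterogeneous Nodes in Class 1}

Let $n=K+1$, $L=\min\{\delta_0/2,\beta\gamma/12\}$, and $\Gamma=4L+7B/\eta$. For a fixed unit vector $e$, set
\[
F_1=F_2=0,\qquad F_{3,4}(w)=2LH(w)\pm\Gamma\langle e,w\rangle .
\]
These losses are convex, Lipschitz, and $\beta$-smooth. Their mean is $LH$, and nodes 1 and 2 have divergence at most $2L\le\delta_0$.

Evaluations at nodes 1 and 2 are $0$-silent. At nodes 3 and 4, each step moves $\langle e,w\rangle$ by at least $7B$ in a fixed direction. So each of them visits at most one point per round that is not far. If all evaluations in earlier rounds are $m$-silent, that point is $(m+1)$-hidden, and its evaluation is $(m+1)$-silent by Lemma~\ref{lem:silent}. By induction, all evaluations are $K$-silent.

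\subsubsection{Heterogeneous Nodes in Class 2}

Let $n=K+1$ and $L=\min\{\delta_0,\beta\gamma\}/(C_0+6)$. Set
\[
F_1=F_2=L(H+G),\qquad F_3=F_4=L(H-G).
\]
By Lemma~\ref{lem:functions}, these losses are Lipschitz and $\beta$-smooth. Their mean is $LH$, and every divergence is at most $C_0L\le\delta_0$.

Say that nodes 1 and 2 \emph{block} the odd indices and that nodes 3 and 4 block the even ones. Suppose that all evaluations in the first $m\le K-1$ rounds are $m$-silent. In the next round, apply Lemmas~\ref{lem:hide} and~\ref{lem:silent} to each node's evaluations in order. If the node blocks $m+1$, each of its points is $(m+1)$-hidden, and each evaluation is $m$-silent. Otherwise it blocks $m+2\le n$. Then each of its points is $(m+2)$-hidden, and each evaluation is $(m+1)$-silent.

By induction, all evaluations are $K$-silent. This argument does not use (\ref{eq:local}), so it applies to any rule by which the nodes choose their points.

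\subsubsection{Combining the Bounds}

In both heterogeneous constructions, $L=\Omega(\min\{\delta_0,\beta\gamma\})$ and $n\le2K$. The right side of (\ref{eq:gap}) is therefore
\begin{equation}
\Omega\left(\min\left\{\frac{\beta B^2}{K^2},\frac{\delta_0B}{\sqrt K}\right\}\right).
\label{eq:low2}
\end{equation}
This proves the last claim of the theorem. Each class contains an instance satisfying (\ref{eq:low1}) and one satisfying (\ref{eq:low2}). Since $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ for $a,b,c\ge0$, the larger of the two bounds is $\Omega(\cE(K,T,\delta_0))$.\hfill$\square$

\end{document}
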